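\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{$T$-Detectability of Switched Affine Models:\\
A Short Proof of the Mixed-Integer Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
Harirchi and Ozay on guaranteed fault detection. The theorem says that two
hidden-mode switched affine models with time-varying interval uncertainty
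share no input-output trajectory of length $T$ if and only if a certain
mixed-integer program is infeasible, provided that its big-$M$ constant
bounds the residuals of all modes. The program is theirs, with an omitted
output constraint restored and with inputs admissible for both models. The
proof rests on one identity of interval arithmetic, and needs neither an
intermediate nonlinear program nor a change of variables. In the second
part, we treat autonomous models without noise, uncertainty or state
constraints. A pigeonhole argument gives an explicit horizon that decides
whether such a pair is detectable at all. This proves their converse
theorem, with our horizon, without the observability result it relied on.
\end{abstract}

\section{Introduction}

A monitor for a cyber-physical system sees inputs and outputs, while the
state, the operating mode and the exact parameters stay hidden. It can
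guarantee to notice a fault within $T$ samples, with no false alarms, only
if no record of $T$ samples fits both the healthy and the faulty model. This
property is called $T$-detectability. The main theorem of Harirchi and Ozay
\cite[Theorem~1]{HO} characterizes it by the infeasibility of a
mixed-integer linear program (MILP).

\subsection{Contributions}

We prove that theorem directly from the definitions (Theorem~\ref{thm:main}).
We keep the whole model class, with inputs, noise, state bounds and
uncertainty in every system matrix, and we keep the hypothesis that $M$
bounds the residuals. The displayed program in \cite{HO} omits the output
constraint that the surrounding text includes. We restore it, since the
statement is false without it. Remark~\ref{rem:dictionary} matches our
statement to the original.

The route in \cite{HO} goes from behaviors to consistency sets, from there to
a mixed-integer nonlinear program, and from there to the MILP. The last step
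uses a change of variables, an inverse defined by cases, and a verification
of the constraints under both maps. This is written out for model
invalidation and indicated by analogy for $T$-detectability. We instead
compare two \emph{sets}, for one mode and one time step: the values that the
model can produce and the values that the MILP can predict. Both are the same
box. The theorem then follows by reading off which modes the binary variables
select.

We also revisit the converse result \cite[Theorem~2]{HO}, for autonomous
models without noise, uncertainty or state constraints. Its difficulty lies
in a lemma quoted from \cite{BE}. We prove a lemma of the same form, with our
own explicit bound, by a single induction. The resulting
Theorem~\ref{thm:converse} includes the horizon $2n+1$ for single-mode
models, which has a separate proof in \cite{HO}.

\subsection{Literature Review on Detectability}

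$T$-detectability was introduced in \cite{HO15} and extended to uncertain
parameters in \cite{HO}. Harirchi, Yong and Ozay \cite{HYO} later gave a
formulation with special ordered sets. Their models have no parametric
uncertainty, and their proof is a reduction to \cite[Theorem~1]{HO}.
Selecting constraints by binary variables and a large constant is standard
\cite{BM}. The interval identity we use is the one behind the Oettli--Prager
theorem \cite{OP}. It is classical, and we include its proof.

For the converse, the closest work is that of Babaali and Egerstedt
\cite{BE} on pathwise observability. The strategy of finding a repeatable
stretch of modes by the pigeonhole principle goes back to them. Our induction
adapts the standard proof that Zimin words are unavoidable
\cite{Zimin,Lothaire,CR}. Li {\em et al.} \cite{Li} solve a related
termination problem for polynomial programs using chains of ideals. None of
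these results is assumed below.

\medskip
\noindent\emph{Notation:} We write $\Z_n^+=\{1,\dots,n\}$ and
$\Z_n^0=\{0,\dots,n\}$. Absolute values and inequalities act entrywise,
$\odot$ is the entrywise product, and $\one$ is the all-ones vector. Entries
are written $v(l)$ and $H(m,l)$.

\section{Modeling Framework}

We use the models of \cite{HO}, described by what each mode can do in one
step.

\begin{definition}
(switched affine model) A switched affine (SWA) model $\G$ consists of boxes
$\X\subseteq\R^n$, $\U\subseteq\R^{n_u}$ and $\E\subseteq\R^{n_y}$ of states,
inputs and noise values, possibly unbounded, and of $s$ modes. Mode $i$ has
nominal data $A_i,B_i,C_i,f_i$ and entrywise nonnegative weights
$\hat A_i,\hat B_i,\hat C_i,\hat f_i$ of the same sizes. Its
\emph{one-step set} $S_i(x,u,\eta)$ consists of the pairs $(x^+,y)$ with
\begin{equation}\label{eq:model}
\begin{aligned}
x^+&=(A_i+\hat A_i\odot\Delta^A)x+(B_i+\hat B_i\odot\Delta^B)u
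      +f_i+\hat f_i\odot\Delta^f,\\
y&=(C_i+\hat C_i\odot\Delta^C)x+\eta,
\end{aligned}
\end{equation}
where the entries of $\Delta^A,\Delta^B,\Delta^C,\Delta^f$ range
independently over $[-1,1]$.
\end{definition}

A fault model is a second SWA model $\bar\G$ with the same dimensions
$n,n_u,n_y$. Everything belonging to it carries a bar.

\section{Problem Statements}

\begin{definition}\label{def:run}
(run) A \emph{length-$T$ run} of $\G$ consists of states $x_0,\dots,x_T$ and
of inputs $u_k$, noise values $\eta_k$, modes $\sigma_k\in\Z_s^+$ and outputs
$y_k$ such that, for all $k\in\Z_{T-1}^0$,
\[
x_k\in\X,\qquad u_k\in\U,\qquad \eta_k\in\E,\qquad
(x_{k+1},y_k)\in S_{\sigma_k}(x_k,u_k,\eta_k).
\]
\end{definition}

\begin{definition}
($T$-detectability) The pair $\G,\bar\G$ is \emph{$T$-detectable} if no
length-$T$ run of $\G$ has the same inputs and outputs as a length-$T$ run of
$\bar\G$.
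\end{definition}

In the language of \cite{HO}, the two length-$T$ behaviors are disjoint. We
consider two problems.

\begin{problem}\label{pr:one}
Decide whether a given pair is $T$-detectable for a given $T\geq1$.
\end{problem}

\begin{problem}\label{pr:two}
Decide whether a given pair is $T$-detectable for some $T$.
\end{problem}

\section{Detectability Tests}

We first describe the one-step sets without products of unknowns. We then
prove the main theorem, which answers Problem~\ref{pr:one}, and finally turn
to Problem~\ref{pr:two}.

\subsection{One-Step Sets}

The program of \cite{HO} attaches to mode $i$ auxiliary variables
$W=(Z^A,Z^B,Z^C,\Delta^f)$, subject to
\begin{equation}\label{eq:aux}
\begin{aligned}
|Z^A(m,l)|&\leq\hat A_i(m,l)\,|x(l)|, &\qquad
|Z^B(m,l)|&\leq\hat B_i(m,l)\,|u(l)|,\\
|Z^C(m,l)|&\leq\hat C_i(m,l)\,|x(l)|, &
|\Delta^f|&\leq\one
\end{aligned}
\end{equation}
for all entries $(m,l)$. They define a \emph{prediction} $(\xi,\zeta)$ of the
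next state and the output:
\begin{equation}\label{eq:pred}
\xi=A_ix+Z^A\one+B_iu+Z^B\one+f_i+\hat f_i\odot\Delta^f,
\qquad
\zeta=C_ix+Z^C\one+\eta.
\end{equation}

\begin{lemma}\label{lem:step}
Fix $i,x,u,\eta$. As $W$ ranges over \eqref{eq:aux}, the prediction
$(\xi,\zeta)$ ranges exactly over $S_i(x,u,\eta)$.
\end{lemma}

\begin{proof}
For any matrix $H\geq0$ and vector $v$,
\begin{equation}\label{eq:box}
\bigl\{(H\odot\Delta)v:|\Delta(m,l)|\leq1\bigr\}
=\bigl\{e:|e|\leq H|v|\bigr\}
=\bigl\{Z\one:|Z(m,l)|\leq H(m,l)|v(l)|\bigr\}.
\end{equation}
Indeed, in both outer sets, coordinate $m$ is a sum over $l$ of terms that
range over the intervals with center $0$ and radius $H(m,l)|v(l)|$,
independently for all $(m,l)$. Adding such intervals adds their radii. Now
apply \eqref{eq:box} to $(\hat A_i,x)$, $(\hat B_i,u)$ and $(\hat C_i,x)$.
These three terms have separate variables, and all other terms of
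\eqref{eq:model} and \eqref{eq:pred} coincide.
\end{proof}

\subsection{$T$-Detectability}

Take a copy $W_{i,k}$ of the auxiliary variables for each mode $i$ and time
$k$, and let $(\xi_{i,k},\zeta_{i,k})$ abbreviate its prediction at
$(x_k,u_k,\eta_k)$. Define $\bar W_{j,k}$ and
$(\bar\xi_{j,k},\bar\zeta_{j,k})$ likewise at $(\bar x_k,u_k,\bar\eta_k)$.
For a constant $M\geq0$, problem (P$_T$) is to find
$x,\bar x,u,\eta,\bar\eta,W,\bar W,d$ such that, for all $k\in\Z_{T-1}^0$,
$i\in\Z_s^+$ and $j\in\Z_{\bar s}^+$,
\begin{subequations}
\begin{align}
&|x_{k+1}-\xi_{i,k}|\leq(1-d_{i,j,k})M\one,\label{eq:Pa}\\
&|\bar x_{k+1}-\bar\xi_{j,k}|\leq(1-d_{i,j,k})M\one,\label{eq:Pb}\\
&|\zeta_{i,k}-\bar\zeta_{j,k}|\leq(1-d_{i,j,k})M\one,\label{eq:Pc}\\
&d_{i,j,k}\in\{0,1\},\qquad \textstyle\sum_{i',j'}d_{i',j',k}=1,\label{eq:Pd}\\
&x_k\in\X,\quad\bar x_k\in\bar\X,\quad\eta_k\in\E,\quad
 \bar\eta_k\in\bar\E,\quad u_k\in\U\cap\bar\U,\label{eq:Pe}\\
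&W_{i,k}\text{ and }\bar W_{j,k}\text{ satisfy their bounds \eqref{eq:aux}.}
 \label{eq:Pf}
\end{align}
\end{subequations}
As in \cite{HO}, the constant must dominate the residuals of all modes.

\begin{assumption}\label{as:M}
Along any two length-$T$ runs of $\G$ and $\bar\G$ with the same inputs, the
vectors $|x_{k+1}-\xi|$, $|\bar x_{k+1}-\bar\xi|$ and $|\zeta-\bar\zeta|$ are
at most $M\one$, for all $k,i,j$, all $(\xi,\zeta)\in S_i(x_k,u_k,\eta_k)$
and all $(\bar\xi,\bar\zeta)\in\bar S_j(\bar x_k,u_k,\bar\eta_k)$.
\end{assumption}

Such an $M$ exists whenever the boxes are bounded.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:M}, the pair $\G,\bar\G$ is $T$-detectable if and
only if {\rm(P$_T$)} is infeasible.
\end{theorem}

\begin{proof}
Take a feasible point, and let $(\sigma_k,\bar\sigma_k)$ be the pair $(i,j)$
with $d_{i,j,k}=1$. For this pair, \eqref{eq:Pa}--\eqref{eq:Pc} say that the
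two predictions are $(x_{k+1},y_k)$ and $(\bar x_{k+1},y_k)$, with a common
$y_k$. By Lemma~\ref{lem:step} they lie in the one-step sets of $\sigma_k$
and $\bar\sigma_k$. With \eqref{eq:Pe}, this gives two runs with the same
inputs and outputs.

Conversely, take two such runs. Put $d_{i,j,k}=1$ for
$(i,j)=(\sigma_k,\bar\sigma_k)$ and $d_{i,j,k}=0$ otherwise. By
Lemma~\ref{lem:step}, choose $W_{\sigma_k,k}$ and $\bar W_{\bar\sigma_k,k}$
within their bounds to predict $(x_{k+1},y_k)$ and $(\bar x_{k+1},y_k)$. Set
all other auxiliary variables to zero. Then \eqref{eq:Pd}--\eqref{eq:Pf}
hold. The left sides of \eqref{eq:Pa}--\eqref{eq:Pc} vanish for the selected
pair. For every other pair they are at most $M\one$, by Lemma~\ref{lem:step}
and Assumption~\ref{as:M}. So (P$_T$) is feasible.
\end{proof}

\begin{remark}\label{rem:dictionary}
(relation to the original statement) In the numbering of \cite{HO},
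constraints \eqref{eq:Pa}--\eqref{eq:Pb} are (23), constraints
\eqref{eq:Pd}--\eqref{eq:Pe} are (19d)--(19f), and \eqref{eq:Pf} is (24).
Constraint \eqref{eq:Pc} is (19c) in the auxiliary variables, which is
announced there but missing from (23). The single pair of input bounds in
(19f) is read as that of $\U\cap\bar\U$.

Assumption~\ref{as:M} is condition (20) of \cite{HO}, required only at values
that occur along runs. These include the terminal states. If one prefers to
demand $x_T\in\X$ and $\bar x_T\in\bar\X$, both in Definition~\ref{def:run}
and in (P$_T$), the proof is unchanged. Section~\ref{sec:ex} shows that
neither \eqref{eq:Pc} nor the terminal states can be ignored.
\end{remark}

\begin{remark}\label{rem:linear}
(linear form) For bounded states and inputs, (P$_T$) becomes a MILP as in
\cite[Remark~2]{HO}. Replace each scalar $|v|$ on the right of \eqref{eq:aux}
by a variable $z$ with
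\[
0\leq z-v\leq M'(1-b),\qquad 0\leq z+v\leq M'b,\qquad b\in\{0,1\},
\]
where $M'$ is an upper bound on $2|v|$. The choice $b=1$ means $z=v\geq0$,
and $b=0$ means $z=-v\geq0$. So these constraints say exactly that $z=|v|$,
and feasibility is unaffected.
\end{remark}

\begin{remark}\label{rem:large}
(unbounded sets) The first half of the proof holds for every $M$. The second
half builds a point that does not depend on $M$ and has finitely many
residuals. Hence, even without Assumption~\ref{as:M}, a pair fails to be
$T$-detectable if and only if (P$_T$) is feasible for all sufficiently large
$M$.
\end{remark}

\subsection{Converse Results for Detectability}

Now consider models with no inputs, noise, uncertainty or state constraints:
\begin{equation}\label{eq:auto}
x_{k+1}=A_{\sigma_k}x_k+f_{\sigma_k},\qquad y_k=C_{\sigma_k}x_k,
\qquad x_k\in\R^n.
\end{equation}
We show that two such models that agree for long enough can agree forever.
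The argument is easiest to state for words.

Fix an alphabet of $\nu$ letters. To each letter $a$ attach an affine map
$F_a:\R^D\to\R^D$ and an affine subspace $K(a)\subseteq\R^D$. For a word $w$,
let $F_w$ apply the maps of its letters in order. Let $K(w)$ be the set of
initial points for which, whenever a letter $a$ of $w$ is about to be
applied, the current point lies in $K(a)$. Then $K(w)$ is an affine subspace
or is empty, it is $\R^D$ for the empty word, and
\begin{equation}\label{eq:concat}
K(qv)=K(q)\cap F_q^{-1}\bigl(K(v)\bigr).
\end{equation}
A \emph{factor} of a word is a block of consecutive letters, possibly empty.
Define
\begin{equation}\label{eq:L}
L_0=0,\qquad L_{r+1}=L_r+\nu^{L_r}.
\end{equation}

\begin{lemma}\label{lem:pump}
If $w$ has length at least $L_{D+1}$ and $K(w)\neq\emptyset$, then there are
words $p$ and $q$, with $q$ nonempty, such that $K(w)\subseteq K(pq^t)$ for
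all $t\geq0$.
\end{lemma}

\begin{proof}
It suffices to find a factorization $w=pqvp'$ with $q$ nonempty and
$K(qv)=K(v)$. In that case \eqref{eq:concat} shows that $K(v)\subseteq K(q)$
and that $F_q$ maps $K(v)$ into itself, so $K(v)\subseteq K(q^t)$ for all
$t$. Each $z\in K(w)$ satisfies $z\in K(p)$ and $F_p(z)\in K(qv)=K(v)$, and
therefore $z\in K(pq^t)$.

Suppose there is no such factorization. By \eqref{eq:concat},
$K(v)\neq\emptyset$ for every factor $v$ of $w$. We show by induction that
\emph{every factor of $w$ of length $L_r$ has a factor $v$ with
$\dim K(v)\leq D-r$}. For $r=D+1$ this is a contradiction.

For $r=0$, take the empty word. A factor of length $L_{r+1}$ has
$\nu^{L_r}+1$ windows of length $L_r$, so two windows spell the same word. By
induction, some $v$ with $\dim K(v)\leq D-r$ therefore occurs in it at two
different positions, possibly overlapping. The block from the start of the
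first occurrence to the end of the second has the form $qv$ with $q$
nonempty. It also begins with $v$, so $K(qv)\subseteq K(v)$. This inclusion
is strict by supposition, and hence $\dim K(qv)\leq D-r-1$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $\G$ and $\bar\G$ have the form \eqref{eq:auto}, and let
$T_0\geq L_{2n+1}$, where $\nu=s\bar s$ in \eqref{eq:L}. The pair is not
$T$-detectable for any $T$ if and only if {\rm(P$_{T_0}$)} is feasible for
all sufficiently large $M$.
\end{theorem}

\begin{proof}
Take the mode pairs $a=(i,j)$ as letters, with $D=2n$ and
\[
F_a(x,\bar x)=(A_ix+f_i,\ \bar A_j\bar x+\bar f_j),\qquad
K(a)=\{(x,\bar x):C_ix=\bar C_j\bar x\}.
\]
The pair fails to be $T$-detectable exactly when $K(w)\neq\emptyset$ for some
word $w$ of length $T$. If this holds for $T_0$, then Lemma~\ref{lem:pump}
gives it for every $T$, using prefixes of the words $pq^t$. The reverse
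implication is trivial. Remark~\ref{rem:large} completes the proof.
\end{proof}

\begin{coro}
If both models in Theorem~\ref{thm:converse} have a single mode, one may take
$T_0=2n+1$.
\end{coro}

\begin{proof}
For $\nu=1$, recursion \eqref{eq:L} gives $L_r=r$.
\end{proof}

\begin{remark}
The horizon in \cite[Theorem~2]{HO} is $\mathcal N(s\bar s,4n)$, where
$\mathcal N$ is a function with the property stated in \cite[Lemma~1]{HO}.
For $F_a=A_a$ and $K(a)=\ker C_a$, the set $K(w)$ is the null space of the
observability matrix of $w$. So Lemma~\ref{lem:pump} shows that
$\mathcal N(\nu,D)=L_{D+1}$ has that property, and
Theorem~\ref{thm:converse} contains the original theorem for this choice of
$\mathcal N$. We have not compared \eqref{eq:L} with the particular recursion
of \cite{BE}, and we do not claim that it is smaller.
\end{remark}

\section{Generalizations}

\subsection{Constrained Mode Sequences}

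Both halves of the proof of Theorem~\ref{thm:main} preserve the mode
sequences: $d_{i,j,k}=1$ exactly when $(\sigma_k,\bar\sigma_k)=(i,j)$. The
theorem therefore remains true if the same restriction on mode sequences is
imposed on the runs and on $d$. This covers the notion of weak detectability
in \cite{HO}.

\subsection{A Smaller Program}

The middle set in \eqref{eq:box} lets us drop the variables $W$ altogether.
Introduce outputs $y_k$ and binary variables $a_{i,k}$ with
$\sum_i a_{i,k}=1$, and require
\begin{equation}\label{eq:small}
\begin{aligned}
|x_{k+1}-A_ix_k-B_iu_k-f_i|
 &\leq\hat A_i|x_k|+\hat B_i|u_k|+\hat f_i+(1-a_{i,k})M\one,\\
|y_k-C_ix_k-\eta_k|&\leq\hat C_i|x_k|+(1-a_{i,k})M\one.
\end{aligned}
\end{equation}
Add the barred copy of these constraints, with the same $u_k$ and $y_k$, and
add \eqref{eq:Pe}. This program uses $s+\bar s$ mode variables per step
instead of $s\bar s$.

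\begin{coro}
Under Assumption~\ref{as:M}, the pair $\G,\bar\G$ is $T$-detectable if and
only if this program is infeasible.
\end{coro}

\begin{proof}
For $a_{i,k}=1$, identity \eqref{eq:box} shows that \eqref{eq:small} means
$(x_{k+1},y_k)\in S_i(x_k,u_k,\eta_k)$. So a feasible point gives two runs
with the same inputs and outputs, and two such runs satisfy the constraints
of their active modes. They satisfy those of an inactive mode $i$ by
Assumption~\ref{as:M}, with $(\xi,\zeta)$ the nominal prediction of mode $i$,
$j=\bar\sigma_k$ and $(\bar\xi,\bar\zeta)=(\bar x_{k+1},y_k)$. The barred
constraints are symmetric.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Two examples explain the reading adopted in Remark~\ref{rem:dictionary}. Both
are scalar, with no inputs, noise or uncertainty, with $\X=\bar\X=\{1\}$, and
with all state matrices zero. The fault model has one mode,
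$(\bar f,\bar C)=(1,1)$, so its output is always $1$.

\paragraph{The output constraint:} Let $\G$ have one mode, $(f,C)=(1,0)$. Its
output is always $0$, so the pair is $1$-detectable. Without \eqref{eq:Pc},
however, the states $x_k=\bar x_k=1$ are feasible for every $T$ and $M$.

\paragraph{The terminal state:} Let $\G$ have the three modes
$(f_i,C_i)=(1,0),(2,1),(0,0)$. Mode $2$ outputs $1$, so the pair is not
$1$-detectable. The constant $M=1$ bounds all residuals as long as the next
states lie in $\X$ and $\bar\X$. Yet (P$_1$) is infeasible for $M=1$:
constraint \eqref{eq:Pc} forces mode $2$, which gives $x_1=2$, and then
\eqref{eq:Pa} fails for mode $3$. So when the terminal state is free, the
bound on the residuals must cover it.

\section{Conclusions and Discussion}

With a valid constant $M$, the mixed-integer test for $T$-detectability is
exact because each mode predicts precisely its one-step set and the binary
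variables select one mode of each model. The proof uses the fact that the
uncertain entries vary independently of each other and from step to step. It
does not cover parameters that are unknown but constant in time.

For autonomous models without noise, uncertainty or state constraints, a
dimension count gives a horizon that decides detectability. When
$s\bar s\geq2$, this horizon grows as a tower of exponentials in $n$, so its
interest is theoretical.

\begin{thebibliography}{10}

\bibitem{HO}
F.~Harirchi and N.~Ozay.
\newblock Guaranteed model-based fault detection in cyber-physical systems: A
model invalidation approach.
\newblock arXiv:1609.05921, 2016. Numbering follows the version dated
November 2017.

\bibitem{BE}
M.~Babaali and M.~Egerstedt.
\newblock Pathwise observability and controllability are decidable.
\newblock In {\em IEEE CDC}, volume~6, pages 5771--5776, 2003.

\bibitem{HO15}
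F.~Harirchi and N.~Ozay.
\newblock Model invalidation for switched affine systems with applications to
fault and anomaly detection.
\newblock {\em IFAC ADHS}, 48(27):260--266, 2015.

\bibitem{HYO}
F.~Harirchi, S.~Z. Yong, and N.~Ozay.
\newblock Guaranteed fault detection and isolation for switched affine models.
\newblock arXiv:1704.05947, 2017.

\bibitem{BM}
A.~Bemporad and M.~Morari.
\newblock Control of systems integrating logic, dynamics, and constraints.
\newblock {\em Automatica}, 35(3):407--427, 1999.

\bibitem{OP}
W.~Oettli and W.~Prager.
\newblock Compatibility of approximate solution of linear equations with given
error bounds for coefficients and right-hand sides.
\newblock {\em Numer. Math.}, 6:405--409, 1964.

\bibitem{Zimin}
A.~I. Zimin.
\newblock Blocking sets of terms.
\newblock {\em Math. USSR-Sb.}, 47(2):353--364, 1984.

\bibitem{Lothaire}
M.~Lothaire.
\newblock {\em Algebraic Combinatorics on Words}, chapter~3.
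\newblock Cambridge University Press, 2002.

\bibitem{CR}
J.~Cooper and D.~Rorabaugh.
\newblock Bounds on {Z}imin word avoidance.
\newblock arXiv:1409.3080, 2014.

\bibitem{Li}
Y.~Li, N.~Zhan, M.~Chen, H.~Lu, and G.~Wu.
\newblock Termination analysis of polynomial programs with equality conditions.
\newblock arXiv:1510.05201, 2015.

\end{thebibliography}

\end{document}
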